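# A Clearance Law for Online Avoidance of Many Weaker Vehicles in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a robot can stay from $k$ unpredictably moving point obstacles while remaining within unit distance of a nominal position. All bodies are chains of $q$ integrators in $\mathbb R^d$, the robot observes their exact states, and its input bound is $R$ times theirs. For $d\ge3$, $R$ above a constant depending on $q$, and $k$ large, we prove that the best clearance that can be guaranteed forever after a unit warm-up is
$$\left(\frac{(\log k)^{\Theta(R^2)}}{k}\right)^{q},$$
with implied constants depending only on $q$. Inertia therefore sets the power of $k$, control authority sets the power of $\log k$, and further dimensions change the order of neither. The guarantee comes from a deterministic online controller with a hard input bound. The converse comes from an experts construction. As a consequence, for fixed $d\ge3$ and fixed large $R$, the number of cops needed to catch a robber of speed $R$ on the grid $[n]^d$ is $n(\log n)^{\Theta_d(R^2)}$.

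## 1 Introduction

A robot that shares its workspace with other vehicles has to keep away from them without knowing what they will do. Snyder et al. [1] treat obstacle avoidance as an online problem. A planner supplies a nominal trajectory, and a residual controller perturbs it to increase the distance to the nearest obstacle. Their guarantee concerns regret against a class of linear policies, so it does not exclude collisions. They observe collisions when a double integrator meets dense groups of fast pedestrians, and they propose moving obstacles as a direction for further work.

Behind that proposal is a basic question: *how large a distance to the nearest obstacle can any online controller guarantee?* Hamilton–Jacobi reachability [2] answers it in principle, but in a state space whose dimension grows with the number $k$ of obstacles. For stationary obstacles, a volume count leaves room of order $k^{-1/d}$. Moving obstacles can gather where the robot is about to be. The robot can defeat their predictions by swerving, but a bounded input does not let it swerve at all times and on all time scales.

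**Statement of Contributions.** We answer the question for integrator chains of any order $q$ in dimension $d\ge3$, when the ratio $R$ of input bounds is a sufficiently large constant and $k\to\infty$.

- We give a deterministic controller that, from exact state observations and after a unit warm-up, keeps clearance $((\log k)^{cR^2}/k)^q$ at all times (Theorem 2). It only forecasts individual obstacles and counts them.
- We show that no controller can guarantee more than $((\log k)^{CR^2}/k)^q$. This holds in every dimension and for every $R\ge1$ (Theorem 3).
- We extend the guarantee to moving nominal trajectories and bounded input disturbances (Corollary 4), and derive the result for the fast-robber game on grids (Corollary 5).

The constants $c$ and $C$ depend only on $q$. In particular, the clearance of a double integrator in this regime is $k^{-2}$ times a power of $\log k$.

## 2 Related Work

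**Online control.** The method of [1] builds on nonstochastic control [3] and compares cumulative reward with that of the best policy in hindsight. We keep its residual architecture and its nearest-obstacle objective. We ask instead for a bound that holds at every instant, against obstacles that may react to the robot.

**Evasion from many pursuers.** Evasion in linear differential games goes back to Pontryagin and Mishchenko [4]. Chernous'ko [5] showed that a faster point can avoid finitely many pursuers while staying near a line. Abrahamsen et al. [6] treat countably many pursuers by adding one corrective layer per pursuer. Their safety distance decreases at least exponentially with the number of pursuers. Ibragimov and Tursunaliev [7] prove avoidance of exact coincidence in a linear game with many weaker pursuers. The results [5–7] need only $R>1$. We need large $R$, and obtain quantitative bounds in both directions.

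**Cops and a fast robber.** On the $n\times n$ grid, a robber of speed two evades $\Omega(\sqrt{\log n})$ cops [8]. Balister, Bollobás, Narayanan and Shaw [9] raised this to $\exp(\Omega(\log n/\log\log n))$ for large constant speed. Their multiscale strategy, inspired by work of Bollobás–Leader and Kutz on the angel problem, is the closest precursor of our lane changes. For infinite speed, the cop number of $[n]^d$ is $\Theta_d(n^{d-1})$, a result of Mehrabian sharpened in [10]. Gillott [11] shows that catching a robber of speed two at a prescribed time $T$ takes order $T^{d/2}$ cops. Each of our obstacles also aims at one prescribed time.

**Borrowed techniques.** A perpendicular perturbation changes length only to second order. This fact underlies Besicovitch's strategy against a lion [12] and Nash's embedding construction [13], and we apply it to the input vector. Our converse uses a square-function estimate of the kind found in [14, 15]. It also uses the device of Ben-David, Pál and Shalev-Shwartz [16] of creating one expert for each possible set of mistakes.

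## 3 Problem Formulation and Preliminaries

Fix an integer $q\ge1$. The robot's deviation $x(t)\in\mathbb R^d$ from its nominal position and the obstacle positions $p_1(t),\dots,p_k(t)$ satisfy
$$x^{(q)}=u,\quad |u|\le R,\qquad\qquad p_i^{(q)}=v_i,\quad |v_i|\le1 .$$
Norms are Euclidean and inputs are measurable. The *state* of a body is its position together with its first $q-1$ derivatives. The robot starts at rest at the origin. The obstacles have arbitrary initial states and may overlap.

### 3.1 Clearance Objective

A controller chooses $u(t)$ from the states observed up to time $t$, and must keep $|x(t)|\le1$. Its *clearance* is the infimum, over all obstacle behaviors, of
$$\inf_{t\ge1}\ \min_i\ |x(t)-p_i(t)| .$$
A warm-up is needed because an obstacle may start on top of the robot.

It suffices to construct the controller for $d=3$. In higher dimension we run it in the first three coordinates, since projection increases neither distances nor inputs.

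### 3.2 Sparse References

The controller refines a reference trajectory in stages. The following definition records what one stage hands to the next. The constants $b$ and $\theta$ depend only on $q$ and are fixed in Appendix A.2.

**Definition 1.** A trajectory $X$ computed online, with input $U=X^{(q)}$, is *$(\Lambda,N)$-sparse* if the following hold for every obstacle behavior.

1. At time $t$, the input $U$ is already determined up to time $t+\Lambda$.
2. $U$ is $(b\theta/\Lambda)$-Lipschitz.
3. During any interval of length $\Lambda$ in $[1,\infty)$, at most $N$ obstacles come within distance $\Lambda^q$ of $X$.

Here $N>0$ is real, and we call $N/\Lambda$ the *density*. If $N<1$, then following $X$ gives clearance at least $\Lambda^q$.

## 4 Methodology, Algorithm, and Clearance Bound

### 4.1 Two Kinds of Maneuver

Over a time $L$, a body can depart from its forecast by a distance of order $L^q$. The controller has one *level* for each of a geometric sequence of time scales $L$, and each level can make two maneuvers.

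A *lane change* is made when too many obstacles are forecast near the path. It prevents the density from growing as we pass to finer scales. This accounts for the factor $k^{-q}$.

A *sweep* is a brief sidestep, made when few obstacles are positioned for it. To deter a sweep, the adversary must station obstacles beside the path, and these are left behind when the robot goes straight. It cannot afford this at every one of many levels. Sweeps therefore reduce the density by a power of the number of levels.

### 4.2 Theoretical Method

The reference input always has norm of order $R$, so the robot outruns each obstacle. We show that an obstacle can then be left behind only a bounded number of times within a time window, counting all finer scales together. This bounds the average number of simultaneous maneuvers in a stage.

The pointwise number of maneuvers is not bounded by a constant. To respect the input bound, we make each maneuver perpendicular to the current input and then restore the input's norm. Each restoration introduces an error $O(1/R)$. Cancelling the average error changes the norm by $O(1/R)$ per stage. We can thus afford order $R^2$ stages, and each gains a power of $\log k$.

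### 4.3 Algorithm Exposition and Clearance Bound

The constants $r<\sigma<\rho$ and the integer $H$ also depend only on $q$ (Appendix A.2). A stage receives a $(\Lambda,N)$-sparse reference $X$ and integers $E\ge1$ and $J\ge EH16^E$.

**Levels.** Put $L_j=b^{\,j-J-1}\Lambda$. Divide the levels $J,J-1,\dots,1$, in this order, into *epochs* $e=1,\dots,E$. Divide each epoch into *phases* $h=1,\dots,H$ of at least $16^E$ consecutive levels each. Epoch $e$ has a *cap* and a *floor*,
$$\lambda_e=2^{-e}N/\Lambda,\qquad \mu_e=2^{e-2E}N/\Lambda .$$
The *cells* of level $j$ are the intervals $I_n=[nL_j,(n+1)L_j)$. For a cell $I$, let $I^\circ$ be its middle half and $I^\bullet$ its middle three quarters, both half-open.

**Output.** Level $j$ produces a smooth offset $o_j(t)$. With $g_j=o_j^{(q)}$, define
$$u_J=U,\qquad u_{j-1}=|u_j|\,\frac{u_j+g_j}{|u_j+g_j|}=:u_j+g_j+\epsilon_j,\qquad \epsilon=\sum_j\epsilon_j. \tag{1}$$
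Fix a smooth function $\phi_0$ supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,q-1$. Put $\phi(t)=\phi_0(t/L_J)/L_J$, and let $y$ be the $q$-fold integral of $\epsilon-\phi*\epsilon$, starting from rest. The stage outputs
$$X'=X+\sum_j o_j+y,\qquad\text{with input}\qquad U'=u_0-\phi*\epsilon. \tag{2}$$

**Offsets.** Level $j$ sees an obstacle $p$ at relative position $\xi^j=p-X-y-\sum_{l>j}o_l$. Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$. The step $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The bump $\psi$ is supported in $[0,1]$ and equals $1$ on $[1/8,7/8]$.

---

**Algorithm 1. Decision $n$ of level $j$, in phase $h$ of epoch $e$.**

Write $L=L_j$. The decision is made at time $(n-1)L$.

1. **Forecast.** For each obstacle, solve $f^{(q)}=-u_j$ on the *window* $[(n-1)L,(n+3)L]$, starting from the current state of $\xi^j$. Let $S(K,a,\varrho)$ be the set of obstacles with $|f(t)-aL^q|\le\varrho L^q$ for some $t\in K\cap[1,\infty)$.

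2. **Test.** Call $I_{n+2}$ *crowded* if its *test set* $S(I_{n+2},0,2\sigma)$ has more than $\lambda_eL$ elements. This decision is *evasive* if one of $I_{n-1},\dots,I_{n+2}$ is crowded. The cell $I_n$ is *busy* if decision $n-1$ or decision $n$ is evasive.

3. **Choose a lane.** The *lanes* are the points of norm at most $\rho$ in a unit square lattice of the plane $u_j(nL)^\perp$. If the decision is evasive, choose a lane $a_n$ with the smallest *lane set* $S(I_n\cup I_{n+1},a_n,2r)$. Otherwise put $a_n=0$.

4. **Choose when to change.** Divide $I_n$ into $b^2$ equal *slots*. Choose a slot $K$, with left endpoint $s_n$, that has the smallest *slot set* $S(K,0,2\rho)$. On $I_n$ set
$$o_j(t)=L^q\big[a_{n-1}+(a_n-a_{n-1})\,\chi(b^2(t-s_n)/L)\big].$$

5. **Consider a sweep.** The cell $I_n$ is *marked* if it lies in the middle half of a served cell of a higher level in the same phase. If $I_n$ is marked or busy, stop. Otherwise choose a unit vector $\nu$ orthogonal to both $u_j(nL)$ and $(1,h,h^2)$.
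   - If $|S(I_n^\circ,0,2r)|\le\mu_eL$, the cell is *light*.
   - Otherwise, if the *hedge set* $S(I_n^\circ,\sigma\nu,2r)\setminus S(I_n^\bullet,0,2r)$ has at most $\mu_eL$ elements, the cell is *swept*. Replace the offset on $I_n$ by $o_j(t)=\sigma L^q\psi(t/L-n)\,\nu$.
   - Otherwise the cell is *hedged*.

   Light and swept cells are called *served*.

---

Ties are broken by any fixed rule. The algorithm is causal because $u_j$ is known $L_{j+1}>4L_j$ ahead. The full controller applies order $R^2$ stages to a small, fast circular motion (Appendix A.7).

**Theorem 2 (Clearance guarantee).** For every $q\ge1$ there are $c,R_0>0$ such that the following holds. If $d\ge3$, $R\ge R_0$ and $k\ge k_0(q,R)$, then the controller keeps $|u|\le R$ and $|x|\le1$. For every obstacle behavior it ensures
$$|x(t)-p_i(t)|\ \ge\ \left(\frac{(\log k)^{cR^2}}{k}\right)^q\qquad\text{for all } i \text{ and all } t\ge1 .$$

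**Theorem 3 (Converse).** For every $q\ge1$ there is $C$ such that the following holds. Let $d\ge1$, $R\ge1$ and $k\ge k_0(q,d,R)$. Then $k$ obstacles, starting at rest and observing only the robot's past positions, have a deterministic strategy with this property. Against every path with $|x|\le1$ and $|x^{(q)}|\le R$,
$$|x(t)-p_i(t)|\ \le\ \left(\frac{(\log k)^{CR^2}}{k}\right)^q\qquad\text{for some } i \text{ and some } t\in[q+1,q+2].$$

The proofs are in Appendices A and B. Theorem 3 holds path by path, so it also applies to randomized controllers.

## 5 Consequences

### 5.1 Nominal Trajectories and Disturbances

**Corollary 4.** Suppose that the robot obeys $x^{(q)}=u+w$ with an unknown disturbance $|w|\le1$. Suppose also that it must stay within distance $1$ of a known trajectory $\bar x$ with $|\bar x^{(q)}|\le1$, in whose initial state it starts. Then the clearance bound of Theorem 2 still holds for $d\ge3$, with different $c,R_0,k_0$.

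*Proof.* Rescale $\phi_0$ to a kernel $\phi$ at a small time scale $\ell$, and let $y_w$ be the $q$-fold integral of $w-\phi*w$. Then $|\phi*w|\le C_q$, and the moment conditions give $|y_w|\le C_q\ell^q\le1/2$. Both quantities can be computed from the robot's past states and inputs.

Put $u=\bar x^{(q)}-\phi*w+\tilde u$. Then $\tilde x=x-\bar x-y_w$ satisfies $\tilde x^{(q)}=\tilde u$, and the obstacles $p_i-\bar x-y_w$ have inputs bounded by $C_q+3$. Apply Theorem 2 to $\tilde x$, with length unit $1/2$ and time unit $(2C_q+6)^{-1/q}$. ∎

### 5.2 Cops and a Fast Robber

In this game the cops choose starting vertices, and then the robber chooses one. In each round every cop moves along at most one edge. The robber then takes a walk of length at most $R$ that avoids the cops. Let $f_R(n,d)$ be the least number of cops that can catch him on $[n]^d$.

**Corollary 5.** There are absolute constants $c',C',R_0'>0$ such that, for $d\ge3$, integer $R\ge R_0'$ and $n\ge n_0(d,R)$,
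$$n(\log n)^{c'R^2}\ \le\ f_R(n,d)\ \le\ n(\log n)^{C'd^2R^2}.$$

*Proof.* For the lower bound, use Theorem 2 with $q=1$ and speed $R'=(R-3)/2$. Center it in the grid, and scale space and time by $n/3$. The robber simulates the warm-up with stationary cops and starts at the vertex nearest the simulated robot.

After each cop move, he interpolates that move linearly, advances the simulation by one time unit, and walks to the vertex nearest the simulated robot. This takes at most $\sqrt3R'+3\le R$ steps. For $k=\lceil n(\log n)^{cR'^2/2}\rceil$ the scaled clearance tends to infinity with $n$. So his walks avoid the cops and he is never caught.

For the upper bound, interpolate the robber's moves to a path of speed at most $R$ in a ball of radius $dn$. Apply Theorem 3 to virtual pursuers of speed $1/d$. Then $\lceil n(\log n)^{2C(dR)^2}\rceil$ pursuers bring one of their number within distance $1$ of the robber.

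In $d$ rounds, each rounded coordinate of a pursuer changes by at most one, so a cop can follow it with delay $O(d)$. Replace each pursuer by a solid cube of $O_{d,R}(1)$ cops following it, projected coordinatewise onto the grid. A large enough cube covers the robber's vertex at the time of the approach. ∎

## 6 Conclusion and Limitations

For integrator chains in dimension at least three with a large advantage in control authority, we have determined the best guaranteed clearance among $k$ moving obstacles, up to the constant in the exponent of $\log k$.

Several limitations remain. The constants $R_0$ and $k_0$ are very large, so the result is a scaling law, and we report no experiments. The controller assumes exact observations and exact arithmetic. Its lanes need two directions perpendicular to the input, so Theorem 2 does not cover the planar racer of [1], although Theorem 3 does. Finally, we do not determine the clearance for $R$ close to one, or the best constant multiplying $R^2$.

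## A Full Clearance Proof

### A.0 Outline of Proof

The main task is to analyze one stage.

**Proposition 6.** There are $C_*$ and $R_0$, depending only on $q$, with the following property. Let $R\ge R_0$ and $\Lambda\le1/4$. Let $X$ be $(\Lambda,N)$-sparse with $R/4\le|U|\le R$. Then the output $X'$ is $(b^{-J}\Lambda,\ 2^{2-E}b^{-J}N)$-sparse. It equals $X$ until time $1/2$, and
$$|X'-X|\le\Lambda^q,\qquad \big||U'|-|U|\big|\le C_*/R .$$

The steps are as follows.

1. Show that the close approaches of an obstacle cluster around a bounded number of times (A.1).
2. Assuming a weak bound on the amount of maneuvering, show that forecasts are accurate (A.3) and that the caps hold (A.4).
3. Deduce a strong bound on the amount of maneuvering (A.5 and A.6).
4. Remove the assumption by induction over time, and compose the stages (A.7).

### A.1 Close Approaches

Let $\xi$ be a path in $\mathbb R^3$ on a compact interval $K$, with $|\xi^{(q)}|\le2R$. For $z,t\in K$ write Taylor's formula as
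$$\xi(t)=V_0+\dots+V_q,\qquad V_s=\xi^{(s)}(z)\frac{(t-z)^s}{s!}\quad(s<q),$$
where $V_q$ is the remainder. Put $M_s=|V_s|$ for $s<q$, put $M_q=R|t-z|^q/q!$, and let $M(z,t)=\max_sM_s$. Note that $|V_q|\le2M_q$.

**Lemma 7 (Anchors).** Let $\gamma=2^{-q-6}$. There is $P$, depending only on $q$, such that the following holds. If $|V_q|\ge M_q/5$ for all $z,t\in K$, then there are at most $P$ points of $K$, called *anchors*, such that every $t\in K$ has an anchor $z$ with $M(z,t)\le|\xi(t)|/\gamma$. In particular,
$$|\xi(z)|\le|\xi(t)|/\gamma,\qquad |t-z|^q\le q!\,|\xi(t)|/(\gamma R). \tag{3}$$

*Proof.* If one $M_s$ is at least $20q$ times each of the others, then $|\xi(t)|\ge M/5-2qM/(20q)=M/10$. Otherwise two nonzero monomials in $|t-z|$ are within a factor $20q$ of each other. Consequently, for $t\ne z$,
$$|\xi(t)|<M(z,t)/10\quad\Longrightarrow\quad |t-z|\in D(z), \tag{4}$$
where $D(z)$ is a union of at most $(q+1)^2$ intervals of the form $[a,20qa]$ with $a>0$. Expanding the derivatives of $\xi$ also gives $M(t,z)\le2^{q+2}M(z,t)$.

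Choose anchors successively. Given $z_1,\dots,z_n$, consider the points $t\notin\{z_1,\dots,z_n\}$ that satisfy $|\xi(t)|\le\gamma M(z_i,t)$ for all $i\le n$. By (4) they form a compact set. If it is empty, the anchors have the required property. Otherwise let $z_{n+1}$ minimize $|\xi|$ on it.

For $i<i'$ we have
$$|\xi(z_i)|\le|\xi(z_{i'})|\le\gamma M(z_i,z_{i'})\le M(z_{i'},z_i)/16 .$$
By (4), the distances from any anchor $z$ to all other anchors lie in $D(z)$.

Suppose that more than $4^m$ anchors have been chosen. Repeatedly divide the convex hull of the current set into four equal parts, and keep the anchors in the most populated part. This gives sets $Z_0\supset\dots\supset Z_m$, each with at least two points, whose diameters decrease by a factor of at least four. Fix $z\in Z_m$. Its distance to the farthest point of $Z_i$ decreases by a factor of at least two at each step. These $m+1$ distances lie in $D(z)$, so $m+1\le(q+1)^2(1+\log_2(20q))$. This bounds the number of anchors. ∎

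### A.2 Choice of Constants

Put $r=4^{q+1}$ and $H=2P(q+1)^2+1$. Let $\Pi_h=(1,h,h^2)^\perp$ for $1\le h\le H$. Any three of these normals are linearly independent. By compactness there is $\alpha\in(0,1/2]$ such that no unit vector is within distance $\alpha$ of three of the planes $\Pi_h$. Put $A=40q/\alpha$ and $\sigma=12r/\alpha$.

Next take $b$ to be a multiple of four that is large in terms of all these constants, and put $\rho=b^q/4$. In particular $\rho\ge2\sigma$ and $b\ge1/\gamma$. The formulas for the offsets give $|o_j|\le\rho L_j^q$. They also give a constant $\theta\ge1$ with
$$|g_j|\le\theta,\qquad |g_j'|\le\theta/L_j .$$

Finally, $R_0$ is taken large in terms of everything above. From now on, $C$ and $O(\cdot)$ denote constants that depend only on $q$.

### A.3 Inputs and Forecasts

A cell *works* if it is busy or swept. Decisions made before time $1-4L_J$ see only empty sets, so no cell works before time $1/2$.

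**Lemma 8 (Inputs).** We have $|u_j|=|U|$. The input $u_j$ is $(\theta/L_j)$-Lipschitz, and $u_0$ is $(5\theta/L_1)$-Lipschitz. Moreover $|\epsilon_j|\le C/R$, and both $g_j$ and $\epsilon_j$ vanish outside the working cells of level $j$.

*Proof.* The Lipschitz bound for $u_J$ is part of Definition 1. Differentiating (1) gives
$$|u_{j-1}'|\le|u_j'|+2(|u_j'|+|g_j'|)\le5\theta/L_j,$$
so the others follow by downward induction.

The vector $g_j(t)$ is a bounded combination of at most two bounded vectors. Each is orthogonal to $u_j$ at a time within $2L_j$ of $t$. Hence $|\langle g_j,u_j\rangle|\le C$, and $|u_j+g_j|^2-|u_j|^2=O(1)$. It follows that $|\epsilon_j|=\big||u_j+g_j|-|u_j|\big|\le C/R$. The remaining claims follow from the definitions. ∎

Define the *work* in a set of times $K$ by
$$W_j(K)=\int_K\#\{l\le j:\ t\text{ lies in a working cell of level }l\}\,dt .$$
Call a time $T$ *regular* if $W_j(Q\cap(-\infty,T])\le\sqrt R\,L_j$ for every level $j$ and every cell $Q$ of that level.

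**Until A.7, we fix the obstacle paths and a regular time $T$.**

By Lemma 8, the integral of $\sum_{l\le j}|\epsilon_l|$ over the part before $T$ of any level-$j$ cell is at most $CR^{-1/2}L_j$. For $s<q$, the moment conditions show that $y^{(s)}$ is the convolution of $\epsilon$ with a kernel supported in $[0,2L_J]$ and bounded by $CL_J^{q-s-1}$. Thus, up to time $T$,
$$|\phi*\epsilon|\le1,\qquad |y^{(s)}|\le CR^{-1/2}L_J^{q-s}\quad(0\le s<q). \tag{5}$$

For an obstacle $p$ with input $v$, write $\xi=p-X'$. Call it *$j$-close at time $t$* if $1\le t\le T$ and $|\xi(t)|\le L_j^q$.

**Lemma 9 (Forecasts).**

(a) Let $f$ be a level-$j$ forecast and let $t\le T$ be in its window. Then
$$|f(t)-o_j(t)-\xi(t)|\le rL_j^q .$$
So if the obstacle is $j$-close at $t$, then $|f(t)-o_j(t)|\le2rL_j^q$. If $t\ge1$ and $|f(t)|\le2\rho L_j^q$, then it is $(j+1)$-close at $t$.

(b) Let $z,t\in[1,T]$ with $|t-z|\le L_J$, and let $l\ge0$ be least with $L_l\ge|t-z|$. The Taylor remainder of $\xi$ satisfies
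$$V_q=-\frac{(t-z)^q}{q!}\big(u_l(t)+O(\sqrt R)\big).$$
In particular, Lemma 7 applies to $\xi$ on every compact subinterval of $[1,T]$ of length at most $L_J$.

*Proof.* (a) Equations (1) and (2) give
$$(\xi^j)^{(q)}=-u_j+v+\phi*\epsilon-\sum_{l\le j}\epsilon_l. \tag{6}$$
Over the window, up to time $T$, the norms of the terms other than $-u_j$ have total integral at most $9L_j$. Hence $|f-\xi^j|\le9\cdot4^{q-1}L_j^q$. Also $\xi=\xi^j-o_j-\sum_{l<j}o_l$, and the last sum has norm at most $2\rho b^{-q}L_j^q=L_j^q/2$. This proves the inequality. The final assertion uses $3\rho+r\le b^q$.

(b) We have $|\xi^{(q)}+u_0|\le2$, and $u_l$ varies by at most $\theta$ between $z$ and $t$. This suffices if $l=0$. If $l\ge1$, then $|t-z|>L_l/b$. By regularity, the integral of $|u_0-u_l|$ between $z$ and $t$ is at most
$$2(\theta+1)\sqrt R\,L_l\le C\sqrt R\,|t-z|.$$
Insert these bounds in the integral formula for the remainder. Since $|u_l|\ge R/4$, we obtain $|V_q|\ge M_q/5$. ∎

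### A.4 Lane Changes Enforce the Caps

The *candidates* of a decision are the elements of $S(K,0,2\rho)$, where $K$ is its whole window. All its lane sets and slot sets consist of candidates.

**Lemma 10 (Thinning).** Each obstacle lies in at most a fraction $C_0b^{-2}$ of the possible lane sets of a decision, and in at most that fraction of its possible slot sets. The constant $C_0$ depends on $q$ but not on $b$.

*Proof.* Rescale so that $L=1$. On the window, $f^{(q)}$ is within $3\theta$ of the constant vector $-u_j(n)$, so Lemma 7 applies to $f$. By (3), all times with $|f|\le2\rho$ lie within $O(R^{-1/q})$ of at most $P$ anchors. For large $R$, these times meet at most $2P$ of the $b^2$ slots.

Within this distance of an anchor, $f$ is within distance $1$ of a polynomial curve whose $q$th derivative is $-u_j(n)$. There are at least $\rho^2$ lanes.

If $q=1$, the polynomial curve is a line perpendicular to the plane of the lanes. It passes within $2r+1$ of $O(r^2)$ lanes, which is a fraction $O(b^{-2})$.

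If $q\ge2$, the curve splits into at most $3q$ arcs on which all coordinates are monotone. Each arc meets $O(\rho)$ unit cubes in the ball of radius $3\rho$. The curve therefore passes within $2r+1$ of $O(r^2\rho)$ lanes, which is a fraction $O(b^{-q})$. The constants in these counts do not involve $b$. ∎

**Lemma 11 (Caps).** Let level $j$ have length $L$ and cap $\lambda$.

(a) At most $2\lambda L$ obstacles are $j$-close during any one cell of level $j$.

(b) If $I_n$ is crowded, at most $\lambda L/2$ obstacles are $j$-close during $I_{n-1}\cup I_n\cup I_{n+1}$.

*Proof.* The *guard sets* of $I_n$ are:

- the slot set chosen by decision $n$;
- the lane sets chosen by those of decisions $n-1,n$ that are evasive;
- the test set of $I_n$, if one of these two decisions is not evasive.

In the last case $I_n$ is not crowded, so its test set has at most $\lambda L$ elements. We use the following observation.

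> $(*)$ Let $t\in I_n$ and $t\ge1$. If an obstacle satisfies $|f(t)-o_j(t)|\le2rL^q$ for its forecasts in decisions $n-2,n-1,n$, then it lies in a guard set of $I_n$.

Indeed, if $t$ is in the chosen slot, then $|f(t)|\le2\rho L^q$. If the lane in force at $t$ comes from an evasive decision, the obstacle is in that lane set. Otherwise $|o_j(t)|\le\sigma L^q$, and it is in the test set.

We claim that every level-$j$ decision made by time $T$ has at most $8b\lambda L$ candidates. Given this, Lemma 10 and the choice of $b$ show that its chosen slot set and lane set have at most $\lambda L/14$ elements each. The guard sets of a cell then contain at most $2\lambda L$ obstacles in total.

We prove the claim by downward induction on $j$. Let the decision be made at $t_0\le T$. Consider a candidate, so that $|f(t)|\le2\rho L^q$ at some $t\ge1$ in the window. This $t$ may exceed $T$.

Suppose $j=J$. The function $f-(p-X)$ has the state of $-y$ at $t_0$, and its $q$th derivative is $-v$. By (5), its norm on the window is at most $(4^q+1)L^q$. Hence $|p(t)-X(t)|\le\Lambda^q$. There are at most $N=2b\lambda L$ such obstacles.

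Suppose $j<J$. Let $F$ be the forecast of this obstacle in one of the three decisions named in $(*)$ for the level-$(j+1)$ cell containing $t$. That decision was made by time $t-L_{j+1}\le t_0$.

Consider the function equal to $\xi^{j+1}$ until $t_0$ and to $f+o_{j+1}$ afterwards. Its state is continuous at $t_0$. Its $q$th derivative is given by (6) at level $j+1$ before $t_0$, and by $-u_{j+1}-\epsilon_{j+1}$ afterwards. The estimate in Lemma 9(a) therefore gives
$$|F(t)-o_{j+1}(t)-f(t)|\le rL_{j+1}^q .$$
Since $|f(t)|\le L_{j+1}^q$, observation $(*)$ puts the obstacle in a guard set of that cell. The window meets at most two cells of level $j+1$, and their cap is at most $2\lambda$. So there are at most $2\cdot2\cdot2\lambda\cdot bL$ candidates, which proves the claim.

Part (a) now follows from Lemma 9(a) and $(*)$. In (b), decisions $n-2,\dots,n+1$ are all evasive. The guard sets of the three cells consist of four lane sets and three slot sets, which gives the bound $7\lambda L/14$. ∎

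### A.5 Shedding and Sweeping

An obstacle is *shed at* a level-$l$ cell $I$ if it is $(l+1)$-close at some $t\in I$, but is not $l$-close at any time within $L_l/8$ of $t$.

**Lemma 12 (Shedding).** Let $K\subset(-\infty,T]$ be an interval of length at most $L_J$.

(a) Each obstacle is shed at no more than $4P$ cells contained in $K$, counting all levels together.

(b) At a crowded cell $I\subset K$ of epoch $e$, at least $\lambda_e|I|/2$ obstacles are shed. At a hedged cell $I\subset K$ of epoch $e$, at least $\mu_e|I|$ obstacles are shed.

*Proof.* (a) Take anchors for $\xi$ on $\overline K\cap[1,T]$. If the obstacle is $(l+1)$-close at $t$, then (3) gives an anchor $z$ with
$$|t-z|\le L_l/8,\qquad |\xi(z)|\le L_{l+1}^q/\gamma\le L_{l+2}^q. \tag{7}$$
If it is shed with this $t$, then also $|\xi(z)|>L_l^q$. Each anchor thus accounts for at most two levels, and at most two cells at each of them.

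(b) Let $I$ have level $l$. By Lemma 9(a), the members of its test set and hedge set are $(l+1)$-close during $I$. For a crowded cell, apply Lemma 11(b). On a hedged cell we have $o_l=0$. A member of the hedge set is then $(l+1)$-close at a time in $I^\circ$, and is not $l$-close during $I^\bullet$. ∎

An obstacle *straddles* a swept cell $I$ if it belongs to $S(I^\bullet,0,2r)$. When $q\ge2$, such an obstacle may still meet the robot during the sweep, for example by crossing rapidly in the direction $\nu$. The $H$ sweep directions deal with this.

**Lemma 13 (Directions).** Let $K$ be as in Lemma 12. No obstacle straddles $H$ swept cells in $K$, one from each phase of an epoch.

*Proof.* Suppose that one does. Let the cell of phase $h$ have level $j_h$ and sweep direction $\nu_h\in\Pi_h$. By Lemma 9(a), it contains a time $t_h\ge1$ with
$$|\xi(t_h)+\sigma L_{j_h}^q\nu_h|\le3rL_{j_h}^q. \tag{8}$$
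Take anchors on $\overline K\cap[1,T]$, and let $z$ be the anchor of $t_h$. Since $\gamma M\le|\xi(t_h)|\le(q+2)M$, we have
$$\frac{\sigma L_{j_h}^q}{2(q+2)}\le M(z,t_h)\le\frac{2\sigma L_{j_h}^q}{\gamma}. \tag{9}$$

Let $M_s$ be the largest term. If it is at least $A$ times each other term, give $h$ the type $(z,s,s)$. Otherwise give it a type $(z,s,s')$ with $s'\ne s$ and $M_{s'}>M_s/A$. There are at most $P(q+1)^2$ types. We show that each occurs at most twice, which contradicts the choice of $H$.

*Type $(z,s,s')$ with $s\ne s'$.* The type confines $|t_h-z|$ to an interval whose endpoints have ratio at most $A$. It therefore confines $M$ to one with ratio at most $A^q$. By (9) and the choice of $b$, at most one level $j_h$ is possible.

*Type $(z,s,s)$.* Here $|\xi(t_h)-V_s|\le10q|V_s|/A$. Together with (8), this gives
$$\left|\frac{V_s}{|V_s|}+\nu_h\right|\le\frac{20q}{A}+\frac{6r}{\sigma}=\alpha. \tag{10}$$
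If $s<q$, then $V_s$ is parallel to the fixed vector $\xi^{(s)}(z)$. By the choice of $\alpha$, inequality (10) holds for at most two $h$.

If $s=q$, then (9) gives $L_{j_h}/R\le|t_h-z|\le L_{j_h}$. The level $l$ in Lemma 9(b) therefore satisfies $0\le j_h-l\le\log R$, so $|u_l-u_{j_h}|=O(\log R)$. Thus $V_q$ is parallel to $u_{j_h}(t_h)+O(\sqrt R)$. But $|u_{j_h}(t_h)|\ge R/4$ and $|\langle u_{j_h}(t_h),\nu_h\rangle|\le\theta$. For large $R$ this contradicts (10). ∎

### A.6 Bounding the Work

For a cell $Q$, let $5Q$ and $9Q$ denote its concentric dilations. The served cells of one phase have disjoint middle halves, because $4$ divides $b$ and a served cell is unmarked. Hence:

> $(**)$ The served cells of one phase that lie inside an interval have total length at most twice the length of that interval.

**Lemma 14 (Work).** If $Q$ is a cell of level $j<J$ and $9Q\subset(-\infty,T]$, then $W_j(Q)\le CL_j$.

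*Proof.* Let level $j$ belong to epoch $e$. Below we consider only cells of level at most $j$.

*Step 1: epochs $e$ and $e+1$.* By Lemma 11(a), at most $C\lambda_eL_j$ obstacles are $(j+1)$-close during $9Q$. By Lemma 12(a), the number of pairs consisting of an obstacle and a cell in $9Q$ at which it is shed is at most
$$C\lambda_eL_j. \tag{11}$$
By Lemma 12(b), the crowded cells of these two epochs in $9Q$ have total length at most $CL_j$. A crowded cell makes five cells busy, namely itself and two on each side. So the busy cells of these epochs in $5Q$ also have total length at most $CL_j$.

By $(**)$, the swept cells of these epochs in $Q$ have total length at most $4HL_j$. If $e+1\ge E$, we are done.

*Step 2: few obstacles survive epoch $e+1$.* Let $j_*$ be the lowest level of epoch $e+1$. A *survivor* is an obstacle that is $j_*$-close at some time in $5Q$. We show that there are at most
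$$C\mu_{e+1}L_j \tag{12}$$
survivors.

Fix a phase of epoch $e+1$. Every unmarked cell is busy, served or hedged. Summed over the levels of the phase, the busy and served cells in $5Q$ have length at most $CL_j$, by Step 1 and $(**)$. By (11) and Lemma 12(b), the hedged cells have total length at most
$$C\lambda_eL_j/\mu_{e+1}\le C4^EL_j .$$
All ancestors, within the phase, of an unmarked cell are unmarked. The phase has at least $16^E$ levels. So the unmarked cells in $5Q$ at its lowest level have total length at most $C4^{-E}L_j$.

Call an obstacle *exceptional* for this phase if one of the following holds.

- It is $j_*$-close during one of these lowest unmarked cells.
- It belongs to $S(I^\circ,0,2r)$ for a light cell $I\subset5Q$ of the phase.
- It belongs to the hedge set of a swept cell $I\subset5Q$ of the phase.

By Lemma 11(a), the first kind number at most $C4^{-E}\lambda_{e+1}L_j\le C\mu_{e+1}L_j$. By $(**)$ and the thresholds in Algorithm 1, the other two kinds number at most $10\mu_{e+1}L_j$.

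Take a survivor that is not exceptional for this phase, and a time $t\in5Q$ at which it is $j_*$-close. The lowest-level cell of the phase containing $t$ is marked. So $t\in I^\circ$ for a served cell $I$ of the phase. By Lemma 9(a), $I$ cannot be light. Thus $I$ is swept, and the same lemma puts the obstacle in $S(I^\circ,\sigma\nu,2r)$. Since it is not in the hedge set, it straddles $I$.

By Lemma 13, every survivor is therefore exceptional for at least one of the $H$ phases. This proves (12).

*Step 3: later epochs.* Every obstacle shed at a cell in $5Q$ of an epoch $e'\ge e+2$ is a survivor. All caps are at least $\lambda_E\ge\mu_{e+1}$. By (12) and Lemma 12, the crowded cells in $5Q$ of all these epochs together have total length at most $CL_j$. The same bound follows for the busy cells in $Q$.

Now fix a phase of an epoch $e'\ge e+2$. Consider its swept cells in $Q$ that are maximal under inclusion. They are disjoint. Such a cell $I$, of level $l$, is not light. So more than $\mu_{e'}|I|$ obstacles are $(l+1)$-close during $I^\circ$.

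Each of these obstacles is a survivor. Taking its anchors on $\overline Q\cap[1,T]$, we see from (7) that one lies in $I$. A survivor is therefore counted for at most $P$ maximal cells. By (12), the maximal cells have total length at most
$$CL_j\,\mu_{e+1}/\mu_{e'}=C\,2^{e+1-e'}L_j .$$
By $(**)$, all swept cells of the phase in $Q$ have at most twice this length. Summing over the $H$ phases and over $e'$ gives $CL_j$. ∎

### A.7 Completing the Bound

**Proof of Proposition 6.** Let $T$ be regular and let $Q$ be any cell, of level $j$. Consider the subcells $I$ of $Q$ that meet $(-\infty,T]$.

At each level, at most six of them fail to satisfy $9I\subset(-\infty,T]$. These cells, together with $Q$ itself, have total length at most $CL_j$. Every other subcell lies in a maximal proper subcell $I$ with $9I\subset(-\infty,T]$. These maximal cells are disjoint, and Lemma 14 applies to each. Hence
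$$W_j(Q\cap(-\infty,T])\le CL_j\le\tfrac12\sqrt R\,L_j. \tag{13}$$
The integrand defining $W_j$ is at most $J$, so $T+L_1/(2J)$ is also regular. The time $1/2$ is regular because no work precedes it. Thus every time is regular, and (13) always holds.

Lemma 8 and (13) give $|\phi*\epsilon|\le C_*/R$ and $|(\phi*\epsilon)'|\le C/(RL_J)$. Since $|u_0|=|U|$, the bound on $|U'|$ follows from (2). Also $U'$ is $(6\theta/L_1)$-Lipschitz, and it is determined $L_1$ ahead.

An interval of length $L_1=b^{-J}\Lambda$ meets at most two cells of level $1$. By Lemma 11(a), at most
$$4\lambda_EL_1=2^{2-E}b^{-J}N$$
obstacles come within $L_1^q$ of $X'$ during such an interval in $[1,\infty)$. Finally, (5) gives $|X'-X|\le(2\rho+1)L_J^q\le\Lambda^q$. ∎

**Proof of Theorem 2.** Start from
$$X_0(t)=\tfrac12R\,\omega^{-q}(\cos\omega t,\ \sin\omega t,\ 0).$$
Its input has norm $R/2$. Choose $\omega$, depending on $q$ and $R$, so large that $|X_0|\le1/2$ and the $q$th derivative of $\chi(2t)X_0(t)$ has norm at most $R$. Then $X_0$ is $(\Lambda_0,k)$-sparse for some $\Lambda_0\le1/4$ depending only on $q$ and $R$.

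Set
$$m=\lfloor R^2/(4C_*)\rfloor,\qquad E=\lfloor\tfrac15\log_2\log k\rfloor,$$
and let $J$ be the least integer with
$$k\,b^{-mJ}2^{-m(E-2)}<1 .$$
For fixed $R$ and large $k$, the integer $J$ is of order $\log k$, while $16^E\le(\log k)^{4/5}$. So $J\ge EH16^E$.

Apply Proposition 6 successively $m$ times. The input norms stay in $[R/4,3R/4]$, so each application is valid. The resulting trajectory $X_m$ equals $X_0$ until time $1/2$, and $|X_m-X_0|\le2\Lambda_0^q\le1/2$. It is $(\Lambda_m,N_m)$-sparse with $N_m<1$ and $\Lambda_m=\Lambda_0b^{-mJ}$. By the minimality of $J$,
$$\Lambda_m\ \ge\ \Lambda_0\,b^{-m}\,\frac{2^{m(E-2)}}{k}\ \ge\ \Lambda_0(8b)^{-m}\,\frac{(\log k)^{m/5}}{k}\ \ge\ \frac{(\log k)^{m/6}}{k}$$
for large $k$.

The robot follows $x(t)=\chi(2t)X_m(t)$. This path starts at rest, respects both constraints, and has clearance at least $\Lambda_m^q$. For large $R$ we have $m\ge R^2/(8C_*)$, which proves the theorem. ∎

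## B Obstacle Strategy: Construction and Correctness

We prove Theorem 3. Fix an integer $J\ge1$, and put $\tau_j=2^{-j}$. Let $\Delta_\tau x(t)=x(t)-x(t-\tau)$. For $t\in[q+1,q+2]$ and $0\le j\le J$, define
$$\beta_j(t)=\tau_j^{-q}\,\Delta_{\tau_j}^{q+1}x(t).$$

### B.1 Some Time Is Predictable at All but a Few Scales

Extend $u$ by zero outside $[0,q+2]$. Then $\beta_j=\Delta_{\tau_j}(B_j*u)$, where $B_j$ is the $q$-fold convolution of the uniform density on $[0,\tau_j]$. Consequently $|\beta_j|\le2R$, and $\beta_j$ is $(4R/\tau_j)$-Lipschitz.

The Fourier multiplier taking $u$ to $\beta_j$ has modulus at most $\min(|\omega\tau_j|,\ 4/|\omega\tau_j|)$. The squares of these bounds sum over $j$ to at most $11$. By Plancherel's theorem,
$$\int_{q+1}^{q+2}\sum_j|\beta_j(t)|^2\,dt\le11(q+2)R^2 .$$
Choose a time at which the integrand is at most this value, and round it to a multiple of $\tau_J$. The rounding changes $\beta_j$ by at most $4R\,2^{j-J}$. We obtain a multiple $t$ of $\tau_J$ in $[q+1,q+2]$ with
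$$\sum_{j=0}^J|\beta_j(t)|^2\le CR^2. \tag{14}$$

For any target time $t$, put $\hat x_j=x(t)-\tau_j^q\beta_j(t)$. This is a linear combination of $x(t-\tau_j),\dots,x(t-(q+1)\tau_j)$, so it is known at time $t-\tau_j$. Define the normalized revisions
$$D_0=\hat x_0,\qquad D_j=\tau_j^{-q}(\hat x_j-\hat x_{j-1})=2^q\beta_{j-1}(t)-\beta_j(t)\quad(j\ge1).$$
We have $|D_0|\le1+2R$. So at the time given by (14), $\sum_j|D_j|^2\le C_1R^2$, where $C_1$ depends only on $q$.

Put $\kappa=(1-2^{-q})/q!$. At that time, at most $m=\lceil C_1R^2/\kappa^2\rceil$ of the revisions have norm greater than $\kappa$.

### B.2 One Obstacle for Each Set of Mistakes

Fix a finite $\kappa$-net $Y$ of the ball of radius $\sqrt{C_1}R$ in $\mathbb R^d$. An *advice sequence* is $(a_0,\dots,a_J)\in(Y\cup\{0\})^{J+1}$ with at most $m$ nonzero entries. Create one obstacle for each advice sequence and each multiple $t$ of $\tau_J$ in $[q+1,q+2]$.

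This obstacle starts at rest at $\sum_j\tau_j^qa_j$. For each $j$, on the interval $[t-\tau_j,\ t-\tau_{j+1})$ it applies the constant input $(D_j-a_j)/\kappa$, provided that this vector has norm at most one. At all other times its input is zero.

A constant input $v$ on that interval changes the position at time $t$ by
$$v\,(\tau_j^q-\tau_{j+1}^q)/q!=\kappa\tau_j^q\,v .$$
For the time found in B.1, some advice sequence satisfies $|D_j-a_j|\le\kappa$ for all $j$. At time $t$, the corresponding obstacle is at
$$\sum_j\tau_j^qa_j+\sum_j\tau_j^q(D_j-a_j)=\hat x_J .$$
Its distance from $x(t)$ is $\tau_J^q|\beta_J(t)|\le2R\,2^{-qJ}$.

The number of obstacles used is at most
$$(2^J+1)\big(1+(J+1)|Y|\big)^m\le C_2\,2^JJ^m,$$
where $C_2$ depends on $q$, $d$ and $R$. Given $k$, take the largest $J$ with $C_22^JJ^m\le k$. Then $2^{-J}=O_{q,d,R}((\log k)^m/k)$. For large $k$, the distance is therefore at most $((\log k)^{m+1}/k)^q$. Since $m+1\le CR^2$ with $C$ depending only on $q$, Theorem 3 follows. ∎
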